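# Hairline Cracks: Near-Random Sources and the Cost of Embedding Dimension in Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings let a label model learn source accuracies that vary with the input. The analysis of Liger (Chen et al., 2022) charges separately for two difficulties: covering the embedding space, and a small minimum agreement rate $b$ between sources. We show that the two compound. Take any fixed number $m\ge3$ of conditionally independent sources, with Lipschitz accuracies on $[0,1]^d$ and Lipschitz coverage bounded below. As $b\to0$, the number of unlabeled points needed to reach a small fixed excess cross-entropy is of order $b^{-\max\{2,\,1+d/4\}}$. Hence no algorithm has a uniform guarantee whose power of $b$ is independent of $d$. A triplet method built on close pairs of points attains the lower bound. Our bounds match up to constants, jointly in agreement, coverage, smoothness and target error, when $m=3$, when $d\le4$, and for every $m$ once $b$ is below an explicit threshold. For three sources, label models that pool votes within the parts of a fixed partition need at least order $b^{-2-d/2}$ points, which is the square of the optimum when $d\ge4$.

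## 1 Introduction

Weak supervision estimates the accuracies of noisy sources from their agreements and uses these estimates to combine their votes. Chen et al. [1] made the procedure local. Their method, Liger, partitions an embedding space and runs the triplet method [2] on each part. Their error bound has a bias term proportional to the diameter of the parts. It also has a variance term of order $s/(nb^6)$, where $s$ is the number of parts, $n$ is the sample size, and $b$ is the smallest agreement rate between two sources.

How far can this bound be improved? When accuracies do not depend on the input, the right power of $b$ is $b^{-2}$ [3]. One might expect the same power for local estimation, multiplied by the number of parts. We show that this expectation is correct exactly when $d\le4$.

The obstacle is that Lipschitzness limits the *absolute* variation of an accuracy, while the triplet method divides by agreement rates and so is sensitive to *relative* variation. A source with accuracy $\sqrt b$ can double its accuracy over a distance of order $\sqrt b$. Two such sources that fluctuate together agree more than their averages predict, and this extra agreement looks like a change in the accuracy of a third, strong source. To tell the two explanations apart, a learner needs pairs of points that are much closer together than the scale on which the strong source varies. In high dimension such pairs are rare.

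Our contributions are:

- **A lower bound for all label models** (Theorem 1). For every fixed $m\ge3$ and small fixed target error, order $b^{-\max\{2,1+d/4\}}$ points are necessary as $b\to0$. This holds even with uniformly distributed embeddings and known class balance.
- **A matching algorithm** (Theorem 2). Given bounds on smoothness, accuracy, agreement and coverage, it works for every distribution of embeddings and does not need the class balance.
- **A quadratic cost of pooling** (Theorem 3). With three sources and $d\ge4$, pooling votes over any fixed partition at least doubles the exponent of $1/b$. An explicit example also shows that the bias bound stated in [1] needs an additional assumption.

## 2 Background

We describe the setting (Section 2.1) and then the label model and guarantee that we compare against (Section 2.2).

### 2.1 Problem Setup

We identify an input with its embedding $x\in[0,1]^d$ and use the sup-norm metric $\rho$. The label $y\in\{-1,1\}$ has conditional mean $\mu(x)$. The votes $\lambda_1,\dots,\lambda_m\in\{-1,0,1\}$, with $m\ge3$, are independent given $(x,y)$, and
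$$\Pr(\lambda_i\ne0\mid x,y)=p_i(x),\qquad \mathbb E[\lambda_iy\mid \lambda_i\neq0,x,y]=a_i(x).$$
This is the model of [1], written in terms of coverages $p_i$ and accuracies $a_i$, with full coverage allowed. We treat the class balance as an extra source by setting $\lambda_0=1$, $p_0=1$ and $a_0=\mu$.

Fix $a_{\max}\in[3/4,1)$. Throughout, constants and the symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ depend only on $d$, $m$ and $a_{\max}$.

**Definition 1.** For $K\ge1$, $b\in(0,1/16]$ and $p\in(0,1]$, the class $\mathcal P(K,b,p)$ consists of the distributions above, with any marginal on $x$, such that:

- $\mu$, $a_i$ and $\log p_i$ are $K$-Lipschitz;
- $|\mu|\le a_{\max}$, and $0<a_i\le a_{\max}$ and $p_i\ge p$ for $i\in[m]$;
- $a_i(x)a_j(x)\ge b$ for all $x$ and all distinct $i,j\in[m]$.

These conditions imply the three Lipschitz conditions of [1] and bound its population agreement rates below by $b$ on every part. Our lower bounds therefore apply in its setting. Our upper bound uses the pointwise agreement condition and the logarithmic form of coverage Lipschitzness, both of which are stronger than their counterparts in [1].

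A *label model* maps $n$ i.i.d. samples of $(x,\boldsymbol\lambda)$ to a conditional distribution $\hat{\Pr}(y\mid\boldsymbol\lambda,x)$. Its *excess error* is
$$\mathbb E[-\log\hat{\Pr}(y\mid\boldsymbol\lambda,x)]-H(y\mid\boldsymbol\lambda,x)=\mathbb E\,D_{\rm KL}\big(\Pr(\cdot\mid\boldsymbol\lambda,x)\,\|\,\hat{\Pr}(\cdot\mid\boldsymbol\lambda,x)\big).$$
Let $n^\star(\varepsilon)$ be the least $n$ for which some label model has excess error at most $\varepsilon$ throughout $\mathcal P(K,b,p)$. The nearest-neighbor source extensions of [1] are computed from the sample and the test input, so methods that use them are covered by this definition.

### 2.2 Label Model

The true posterior satisfies
$$\mathbb E[y\mid\boldsymbol\lambda,x]=\tanh\Big(\sum_{i=0}^m\lambda_i\operatorname{artanh}a_i(x)\Big).\tag{1}$$
For distinct $i,j\in\{0,\dots,m\}$ we have $\mathbb E[\lambda_i\lambda_j\mid x]=p_ip_ja_ia_j$. The triplet method uses the identity $a_i^2=(a_ia_j)(a_ia_k)/(a_ja_k)$. Liger replaces each of the three products by an empirical agreement rate over the part containing $x$.

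Theorem 1 of [1] states an excess error of order at most
$$Kd_{\mathcal C}+\frac{s\alpha}{n\,b_{\min}^6}+o(1/n).\tag{2}$$
Here $d_{\mathcal C}$ is the average diameter of the $s$ parts, $\alpha\le1/p$ is an average inverse coverage, and $b_{\min}$ is the smallest population or empirical agreement rate on a part. If we read $b_{\min}$ as $b$, drop the remainder and use a grid, (2) suggests $n^\star(\varepsilon)\lesssim K^dp^{-1}b^{-6}\varepsilon^{-(d+1)}$.

## 3 Paired Triplet Algorithm

Our algorithm works at two scales. It estimates one set of accuracies per coarse cube, but it multiplies agreements only when they come from the same fine cube. For a target precision $\delta$, define
$$N(\delta)=\max\big\{(pb\delta)^{-2},\ (pb\delta)^{-1}(\delta/b)^{d/4}\big\},\qquad N_\delta=\lceil N(\delta)\rceil .$$

**Paired triplets.** Take a batch of points, indexed by $u$, in a cube $C$ of side at most $\delta/K$. Let $\tilde\lambda_i^u$ be their votes, rescaled as in Algorithm 1. For $t\in[\delta,1]$, divide $C$ into $\lceil6\sqrt{\delta t/b}\,\rceil^d$ equal fine cubes. Each has side at most $\sqrt{b\delta/t}/(6K)$. Let $n_B$ be the number of batch points in the fine cube $B$.

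For $i\in\{0,\dots,m\}$, choose distinct $j,k\in\{1,2,3\}\setminus\{i\}$ and put
$$U=\sum_{B:\,n_B\ge2}\frac1{n_B-1}\sum_{u\ne u'\in B}\tilde\lambda_i^u\tilde\lambda_j^u\,\tilde\lambda_i^{u'}\tilde\lambda_k^{u'},\qquad V=\sum_{B:\,n_B\ge2}\ \sum_{u\in B}\tilde\lambda_j^u\tilde\lambda_k^u,$$
where the inner sum in $U$ is over ordered pairs. Define $Q_i(t)$ as $U/V$ clipped to $[0,4]$, or as $0$ if $V\le0$. The best choice of $t$ depends on the overall strength of the sources, which we estimate first.

> **Algorithm 1.** Input: the sample, the parameters $K,b,p,a_{\max}$, and a test point $(x,\boldsymbol\lambda)$.
>
> 1. Form two halves of size $\lfloor n/2\rfloor$. For $\delta\in\{1/2,1/4,\dots\}$, let $C_\delta(x)$ be the cube containing $x$ in the regular grid of $\lceil K/\delta\rceil^d$ cubes. Select the smallest $\delta$ for which $C_\delta(x)$ holds at least $12N_\delta$ points of the first half.
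> 2. Divide the first $3N_\delta$ second-half points in $C_\delta(x)$ into three equal batches. If Step 1 or Step 2 is impossible, predict $1/2$.
> 3. Let $\hat p_i$ be the larger of $p$ and the coverage of source $i$ on batch 1. Set $\tilde\lambda_i=\lambda_i/\sqrt{\hat p_i}$ for $0\le i\le m$.
> 4. On batch 2, compute $(\sum_iQ_i(\delta))^{1/2}$ and clip it to $[\delta,1]$ to obtain $\hat t$.
> 5. On batch 3, set $\hat G_{ii}=Q_i(\hat t)$. For $i\ne j$, let $\hat G_{ij}$ be the average of $\tilde\lambda_i\tilde\lambda_j$. Choose $\hat g$ to minimize $\|\hat G-\hat g\hat g^\top\|_F$.
> 6. Set $\hat a_0=\operatorname{sgn}(\hat G_{01})|\hat g_0|$, and $\hat a_i=|\hat g_i|/\sqrt{\hat p_i}$ for $i\ge1$. Clip these to $[-a_{\max},a_{\max}]$ and predict with (1).

## 4 Theoretical Analysis

We first bound the sample complexity over all label models and then turn to label models that pool votes. Proofs are in the Appendix.

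### 4.1 Sample Complexity of Label Models

Define
$$n_1(\varepsilon)=\frac{K^d}{p^2\,b^2\,\varepsilon^{(d+2)/2}},\qquad n_2(\varepsilon)=\frac{K^d}{p\;b^{1+d/4}\,\varepsilon^{(3d+4)/8}}.$$
With $\delta=\sqrt\varepsilon\le1$, their maximum is $(K/\delta)^dN(\delta)$ and their ratio is $n_2/n_1=pb\delta(\delta/b)^{d/4}$. In particular, $n_2\le n_1$ when $d\le4$.

**Theorem 1 (Lower bound).** *There is a constant $\varepsilon_0>0$ such that for all $0<\varepsilon\le\varepsilon_0$ we have $n^\star(\varepsilon)\gtrsim n_1(\varepsilon)$. We also have $n^\star(\varepsilon)\gtrsim n_2(\varepsilon)$ if $m=3$, or if*
$$d\ge5\quad\text{and}\quad b\le\min\Big\{\varepsilon^{d/4},\ \big(p^4\varepsilon^{(3d+4)/2}\big)^{1/(d-4)}\Big\}.\tag{3}$$
*Both bounds hold even if $x$ is uniform, $\mu\equiv0$, the coverages are constant, and the learner is given all three.*

**Theorem 2 (Upper bound).** *For every $\varepsilon\in(0,1]$, Algorithm 1 has excess error at most $\varepsilon$ throughout $\mathcal P(K,b,p)$ once $n$ exceeds a constant multiple of $n_1(\varepsilon)+n_2(\varepsilon)$.*

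**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$. If $m=3$, or $d\le4$, or (3) holds, then $n^\star(\varepsilon)\asymp n_1(\varepsilon)+n_2(\varepsilon)$. In particular, for any fixed $m\ge3$, $d$, $K$, $p$ and $\varepsilon\le\varepsilon_0$, the sample complexity is of order $b^{-\max\{2,1+d/4\}}$ as $b\to0$.*

The two terms have different origins.

- The term $n_1$ is the cost of solving a problem with constant accuracies on each of $(K/\sqrt\varepsilon)^d$ cubes. Where it dominates, the factor $b^{-6}$ suggested by (2) improves to $b^{-2}$, and the error rate $n^{-1/(d+1)}$ improves to $n^{-2/(d+2)}$. The coverage factor, however, must be $p^{-2}$ rather than $p^{-1}$.
- The term $n_2$ is the cost of finding, in each cube, $(pb\sqrt\varepsilon)^{-2}$ pairs of points within distance $(b\sqrt\varepsilon)^{1/2}/K$. Its power of $1/b$ grows with $d$. For $d>20$ it exceeds $6$, so no algorithm achieves the $b^{-6}$ dependence suggested by (2) uniformly over the class. Any other fixed exponent fails in the same way for large $d$.

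Additional sources supply agreement statistics of higher order, which one might hope would reveal the fluctuations. The construction behind Theorem 1 matches the single-point statistics of every order exactly. This is why the exponent of $b$ is the same for every fixed $m$.

### 4.2 The Cost of Pooling

**Definition 2.** Let $\mathcal C$ be a finite measurable partition of $[0,1]^d$, fixed before sampling. A label model is *pooled over $\mathcal C$* if its prediction at $x\in C\in\mathcal C$ depends on the training data only through the list of vote vectors of the training points in $C$.

Liger with a fixed partition and no extensions, normalized to output a distribution, is pooled. This is the case analyzed in (2).

**Theorem 3 (Pooling).** *Let $m=3$. There are constants $c,b_0>0$ such that the following holds for $b\le b_0$ and every partition $\mathcal C$. If*
$$n\le c\,K^dp^{-2}b^{-2-d/2},$$
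*then every label model pooled over $\mathcal C$ has excess error at least $c$ on some member of $\mathcal P(K,b,p)$ with uniform $x$ and $\mu\equiv0$.*

The theorem allows parts of any shape and any estimator within each part. For example, take $d=8$ and fix $K$, $p$ and a small target error. Algorithm 1 needs order $b^{-3}$ points, while every pooled model needs at least order $b^{-6}$.

## 5 An Example

The bias from pooling already appears in one dimension with unlimited data. Let $x$ be uniform on $[0,1]$, let $\mu\equiv0$, and take three sources with full coverage. Partition into $s\ge2$ equal intervals and set
$$a_1=\tfrac12,\qquad a_2(x)=a_3(x)=\sigma\big(1+\tfrac12\cos2\pi sx\big),\qquad\sigma=\frac1{\pi s}.$$
The accuracies are positive and $1$-Lipschitz, so the bias bound of [1] is $O(1/s)$.

On each interval, $\mathbb E\lambda_1\lambda_2=\mathbb E\lambda_1\lambda_3=\sigma/2$ and $\mathbb E\lambda_2\lambda_3=9\sigma^2/8$. As $n\to\infty$, the triplet estimates therefore converge to
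$$\hat a_1=\sqrt2/3,\qquad \hat a_2=\hat a_3=3\sigma/\sqrt8 .$$
These values reproduce the pooled vote distribution, so Liger's limiting prediction is (1) evaluated at them. The error in $\hat a_1$ does not depend on $s$. As $s\to\infty$, the excess error of the limiting model tends to
$$D_{\rm KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac12+\tfrac{\sqrt2}6)\big)>0.$$

The bias thus cannot be bounded by a constant times $Kd_{\mathcal C}$. The step that fails is in Appendix C.2 of [1], which passes from independence given $x$ to independence given the part containing $x$.

## 6 Related Work

**Weak supervision and crowdsourcing.** The model and the question come from [1], which builds on [2]. For constant accuracies, Bonald and Combes [3] obtain the factor $p^{-2}b^{-2}$ for accuracy estimation, using one strong source and two weak ones. Our bound $n_1$ is a localized version of their construction. The bias of the triplet method under unmodeled dependencies is studied in [4]. In our setting the model is correct at every point, and pooling creates the dependence. Later work uses embeddings to smooth votes [5] or to make conditional independence more plausible [6]. The effect of coarsening a conditioning variable on independence tests is studied in [7]. We know of no earlier result for label models in which the exponent of the agreement rate depends on the dimension.

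**Close-pair estimation.** Close pairs are an established way to remove a rough nuisance function in variance estimation [8, 9]. Localized mixture lower bounds appear in [9] and, for treatment effects, in [10]. The power of $\varepsilon$ in $n_2$ is the one obtained by formally setting all smoothness indices to one in the low-smoothness rate of [10]. There that rate never dominates when the indices are equal. Here, small agreement makes it dominate. Two devices in our lower bound, weights whose squares sum to one and a sum over connected components of the sample, are also used by Aronow and Lopatto [11]. The ingredients specific to our problem are the exact matching of vote moments of every order, the adaptation of the pair distance to source strength, and the bound over all partitions.

## 7 Conclusion

Above dimension four, the embedding dimension determines how much near-random sources cost. For every fixed $m\ge3$ and small fixed error, the optimal exponent of $1/b$ is $\max\{2,1+d/4\}$, and close pairs attain it. One regime of the joint rate remains open: when $m\ge4$, $d\ge5$ and (3) fails, Theorems 1 and 2 give only $n_1\lesssim n^\star\lesssim n_1+n_2$. We have also not tracked how the constants depend on $m$ and $d$.

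## References

[1] M. F. Chen, D. Y. Fu, D. Adila, M. Zhang, F. Sala, K. Fatahalian, C. Ré. Shoring up the foundations: Fusing model embeddings and weak supervision. arXiv:2203.13270, 2022.

[2] D. Y. Fu, M. F. Chen, F. Sala, S. M. Hooper, K. Fatahalian, C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. ICML, 2020.

[3] T. Bonald, R. Combes. A minimax optimal algorithm for crowdsourcing. NeurIPS, 2017.

[4] M. F. Chen, B. Cohen-Wang, S. Mussmann, F. Sala, C. Ré. Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. AISTATS, 2021.

[5] N. Guha et al. Embroid: Unsupervised prediction smoothing can improve few-shot classification. arXiv:2307.11031, 2023.

[6] N. Egami, S. Shin. Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294, 2026.

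[7] N. Thams, A. R. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.

[8] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 2008.

[9] Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics, 2020.

[10] E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. Annals of Statistics, 2024.

[11] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[13] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Applied Mathematics, 1981.

# Appendix

We record two properties of the model (Appendix A) and then prove the three theorems (Appendix B).

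## A Properties of the Graphical Model

In all our lower-bound instances, $x$ is uniform, $\mu\equiv0$, $p_1=1$, $p_j=p$ for $j\ge2$, and every accuracy is at most $3/4$. We assume these conditions in this section.

Let $\nu$ be the law of independent, symmetrically distributed votes with these coverages. For $T\subseteq[m]$, write $a_T=\prod_{i\in T}a_i$ and $\lambda_T=\prod_{i\in T}\lambda_i$. Given $x$, the votes have $\nu$-density
$$\frac12\sum_{y=\pm1}\prod_{i=1}^m(1+y\lambda_ia_i(x))=\sum_{|T|\text{ even}}a_T(x)\lambda_T\ \ge\ 4^{-m}.\tag{4}$$

**Lemma 1.** *Fix points $x_1,\dots,x_\ell$ and two priors on the accuracy functions. For a tuple $\mathbf T=(T_1,\dots,T_\ell)$ of even-sized sets, let $\Gamma(\mathbf T)$ and $\Gamma'(\mathbf T)$ be the two prior means of $\prod_ua_{T_u}(x_u)$, and let $k(\mathbf T)=\sum_u|T_u\setminus\{1\}|$. The KL divergence between the two joint laws of the votes at these points is at most*
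$$4^{m\ell}\sum_{\mathbf T}p^{k(\mathbf T)}\big(\Gamma(\mathbf T)-\Gamma'(\mathbf T)\big)^2.$$

*Proof.* By (4), the first law has density $\sum_{\mathbf T}\Gamma(\mathbf T)\prod_u\lambda^u_{T_u}\ge4^{-m\ell}$ with respect to $\nu^{\otimes\ell}$, and likewise for the second. The monomials are orthogonal, with squared norms $p^{k(\mathbf T)}$. Now bound the KL divergence by the $\chi^2$ divergence. ∎

**Lemma 2.** *Every label model yields an estimator $\hat w(x)$ such that its excess error is $\gtrsim\mathbb E\int(\hat w-\operatorname{artanh}a_1)^2\,dx$. The value $\hat w(x)$ depends only on the model's predictions at $x$.*

*Proof.* Let $\bar y(\boldsymbol\lambda,x)$ be the true posterior mean. By (1), $|\bar y|\le\tanh(m\operatorname{artanh}\frac34)<1$. Let $\hat y$ be the predicted mean, clipped to this range, and set $\hat w(x)=\mathbb E_\nu[\lambda_1\operatorname{artanh}\hat y]$.

By (1), $\mathbb E_\nu[\lambda_1\operatorname{artanh}\bar y]=\operatorname{artanh}a_1(x)$. Hence $(\hat w-\operatorname{artanh}a_1)^2\lesssim\mathbb E_\nu(\hat y-\bar y)^2$. The lower bound in (4) lets us replace $\nu$ by the true vote law, and Pinsker's inequality finishes the proof. ∎

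## B Proofs

### B.1 Proof of Theorem 1

Let $\delta\ge\sqrt\varepsilon$ be a large constant multiple of $\sqrt\varepsilon$. In this proof, $n_1$ and $n_2$ are evaluated at $\delta^2$, which changes them only by constant factors. Put $\gamma=2\sqrt b$. We will fix a small constant $\theta$, then a large constant $L$, and finally take $\varepsilon_0$, and hence $\delta$, small.

**Step 1: reduction to testing.** Divide $[0,1]^d$ into cubes of side $h=1/\lfloor K/(L\delta)\rfloor$, so that $L\delta/K\le h\le2L\delta/K$. Assign a bit $\omega_C$ to each cube. For $x\in C$, set
$$z(x)=\omega_C\sqrt\delta\cdot\frac2h\,\rho(x,\partial C),\qquad v(x)=\sqrt{1+z(x)^2},\qquad a_1(x)=\frac{v(x)}2 .$$
Then $0\le z\le\sqrt\delta$ and $1\le v\le1+\delta$. The Lipschitz constants of $z$ and $v$ are at most $2\sqrt\delta/h$ and $2\delta/h\le2K/L$, respectively.

For each $\omega$ we will choose $a_2,\dots,a_m$, possibly at random. Let $P_\omega$ be the resulting law of the sample. Suppose that
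$$D_{\rm KL}(P_\omega\|P_{\omega'})\le\tfrac12\quad\text{whenever }\omega,\omega'\text{ differ in exactly one bit.}\tag{5}$$
Then neighboring laws are within total variation $1/2$. Flipping $\omega_C$ changes $\operatorname{artanh}a_1$ by $\gtrsim\delta$ on a $2^{-d}$ fraction of $C$. So the expected values of $\int_C(\hat w-\operatorname{artanh}a_1)^2$ under the two laws sum to $\gtrsim h^d\delta^2$.

Average over $\omega$ and sum over $C$, as in Assouad's lemma [12]. By Lemma 2, the worst-case excess error is $\gtrsim\delta^2$, which exceeds $\varepsilon$ by the choice of $\delta$. It therefore suffices to establish (5).

**Step 2: the bound $n_1$.** Take $a_j=\gamma/v$ for $j\ge2$. These instances lie in $\mathcal P(K,b,p)$. For an even-sized set $T$ with $k=|T\setminus\{1\}|$, the product $a_T$ does not depend on $\omega$ if $k\le1$. Otherwise it changes by $O(\gamma^k\delta)$. Lemma 1 with $\ell=1$ gives
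$$D_{\rm KL}(P_\omega\|P_{\omega'})\lesssim nh^dp^2b^2\delta^2\lesssim n/n_1 .$$
So (5) holds when $n/n_1$ is below a small constant.

**Step 3: scales for the bound $n_2$.** Let $r=L\sqrt{b\delta}/K$. Let $R=r$ if $m=3$, and $R=L\sqrt b/K$ if $m\ge4$. Direct substitution gives $n_2^2r^d=L^dn_1$. We may assume
$$b\le\delta,\qquad bR^d\le r^d,\qquad n_2R^d\le L^d.\tag{6}$$

To see this for $m=3$, note that Step 2 lets us assume $n_2\ge n_1$. Then $pb\delta(\delta/b)^{d/4}\ge1$, which forces $b\le\delta$. The second inequality is trivial, and $n_2r^d=L^dn_1/n_2\le L^d$.

For $m\ge4$, the last two inequalities read $b\le\delta^{d/2}$ and $b^{d-4}\le p^4\delta^{3d+4}$. Both follow from (3), and the first of them implies $b\le\delta$.

**Step 4: random accuracies.** Let $\phi(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$, so that $\sum_{k\in\mathbb Z}\phi(t-k)^2=1$. A *field of range $\eta$* is a random function
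$$\zeta(x)=\sum_{k\in\mathbb Z^d}\sigma_k\prod_{l=1}^d\phi(2x_l/\eta-k_l),$$
where the $\sigma_k$ are independent uniform signs. At every point, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $|\zeta|\le2^{d/2}$. The field is $O(1/\eta)$-Lipschitz, and no sign affects two points more than $\eta$ apart.

For every $S\subseteq\{2,\dots,m\}$ with $|S|\ge2$, we define factors $F^S_j$ for $j\in S$. All the fields used are independent. Write $e_S=-(-2)^{|S|-1}$.

- If $|S|=2$, take a field $\zeta^S$ of range $r$ and set $F_j^S=1+z\zeta^S$ for both $j\in S$.
- If $|S|\ge3$, let $j_0=\min S$. For each $j\in S\setminus\{j_0\}$, take two fields $\xi_j^S$ and $\bar\xi_j^S$ of range $R$. Define
$$\tau_S=\frac{v^{e_S}-1}{\theta^{|S|}},\qquad\xi^S_{j_0}=\tau_S\prod_{j\in S\setminus\{j_0\}}\xi_j^S+\sqrt{1-\tau_S^2}\prod_{j\in S\setminus\{j_0\}}\bar\xi_j^S,$$
and set $F_j^S=1+\theta\xi_j^S$ for all $j\in S$.

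Finally, set
$$a_j=\frac\gamma v\prod_{S\ni j}F_j^S\qquad(j\ge2).$$

We check that these instances lie in the class. Choose $\theta$ and then $\delta$ small enough that $|\tau_S|\le1/2$ and $a_j/\gamma\in[1/2,3/2]$ for every choice of signs. Then $\sqrt b\le a_j\le3/4$ and $a_1a_j\ge\sqrt b/2\ge b$. We have $|\tau_S|\lesssim\delta$, and $\tau_S$ is $O(K/L)$-Lipschitz. Using $b\le\delta$, the Lipschitz constant of $a_j$ is
$$\lesssim\sqrt b\,\Big(\frac{\mathbf 1\{m\ge4\}}R+\frac{\sqrt\delta}r+\frac{\sqrt\delta}h+\frac KL\Big)\lesssim\frac KL,$$
with implied constants independent of $L$. For large $L$, every realization therefore belongs to $\mathcal P(K,b,p)$.

**Step 5: moment matching.** Let $\Gamma_\omega$ denote the coefficients in Lemma 1 under this prior, and let $\Gamma_0$ correspond to $\omega\equiv0$.

**Lemma 3.** *Fix $x_1,\dots,x_\ell$ and $\mathbf T$. Write $k=k(\mathbf T)$ and $\Delta=|\Gamma_\omega(\mathbf T)-\Gamma_0(\mathbf T)|$.*

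1. *If at most one $T_u$ is nonempty, then $\Delta=0$.*
2. *In all cases, $\Delta\le e^{O(\ell)}\gamma^k\delta$.*
3. *If $k=2$ and there are two nonempty sets, at points more than $r$ apart, then $\Delta\lesssim\gamma^2\delta\sqrt b$.*

*Proof.* (1) Work at a single point, and first let $|S|\ge3$. The product of the $\xi_j^S$ over a nonempty proper subset of $S$ has mean zero, because each of its terms contains some independent field exactly once. The product over all of $S$ has mean $\tau_S$. So for $W\subseteq\{2,\dots,m\}$,
$$\mathbb E\prod_{j\in W\cap S}F^S_j=\begin{cases}v^{e_S}&\text{if }S\subseteq W,\\1&\text{otherwise.}\end{cases}$$
The same formula holds for $|S|=2$, since $1+z^2=v^2$.

The binomial theorem gives $\sum_{l\ge1}\binom{|W|}l(-2)^{l-1}=\mathbf 1\{|W|\text{ odd}\}$. Hence
$$\mathbb E\,a_W=\gamma^{|W|}\,v^{-|W|}\prod_{S\subseteq W,\,|S|\ge2}v^{e_S}=\gamma^{|W|}v^{-\mathbf 1\{|W|\text{ odd}\}}.$$
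An even-sized set $T$ contains $1$ exactly when $W=T\setminus\{1\}$ has odd size. In that case $a_1=v/2$ cancels the remaining power of $v$. Thus $\mathbb Ea_T$ does not depend on $\omega$.

(2) Use the same signs under $\omega$ and under $0$. Up to a fixed power of $1/2$, we can write $\prod_ua_{T_u}(x_u)=\gamma^kXY$. Here $Y$ collects the factors with $|S|=2$, and $X$ collects the other factors and the powers of $v$. The variables $X$ and $Y$ are independent.

The variable $X$ is a product of $O(\ell)$ bounded terms, each within $O(\delta)$ of its value under $0$. When we expand $Y$, the terms linear in $z$ have mean zero, so $\mathbb EY$ is within $e^{O(\ell)}\delta$ of $1$. Under $0$ we have $Y=1$. The claim follows.

(3) The two sets must be $\{1,j\}$ at a point $x$ and $\{1,j'\}$ at a point $x'$. With the convention $F^S_j=1$ for $j\notin S$,
$$\Gamma_\omega(\mathbf T)=\frac{\gamma^2}4\prod_S\mathbb E\big[F^S_j(x)F^S_{j'}(x')\big].$$
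Factors with $|S|=2$ equal $1$, because $\rho(x,x')>r$. Factors with $|S|\ge3$ equal $1$ if $j\neq j'$, since every nonconstant term again contains some field exactly once. If $j=j'$, such a factor can depend on $\omega$ only when $j=\min S$. It then equals
$$1+\theta^2\kappa^{|S|-1}\Big(\tau\tau'+\sqrt{1-\tau^2}\sqrt{1-\tau'^2}\Big).$$
Here $\tau=\tau_S(x)$, $\tau'=\tau_S(x')$, and $\kappa\in[-1,1]$ is the covariance of a range-$R$ field at $x$ and $x'$.

If $\rho(x,x')>R$, then $\kappa=0$. Otherwise $|\tau-\tau'|\lesssim\min\{\delta,KR/L\}=\min\{\delta,\sqrt b\}$. The expression in parentheses equals $\cos(\arcsin\tau-\arcsin\tau')$, which is $1-O(\delta\sqrt b)$. Under $0$ it equals $1$. ∎

**Step 6: summing over components.** Let $\omega$ and $\omega'$ differ only on the cube $C$. Condition on the sample positions, and join two points when they are within distance $R$. Under either law, the votes on different connected components are independent, so the KL divergence is a sum over components.

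Components with no point in $C$ contribute nothing. By Lemma 3(1), neither do singletons. By Lemmas 1 and 3, a component of size $\ell\ge2$ contributes at most
$$e^{O(\ell)}p^2b^2\delta^2\big(\mathbf 1\{\text{two of its points are within distance }r\}+b\big).$$
Indeed, tuples with $k\le1$ fall under part 1. Tuples with $k=2$ fall under part 1 or part 3, or else involve a close pair and are bounded by part 2. Tuples with $k\ge3$ gain a factor $\gamma^2=4b$ in part 2.

To count components, choose $\ell$ sample indices, a root lying in $C$, and a spanning tree. By Cayley's formula, the expected number of components of size $\ell$ that meet $C$ is at most
$$\binom n\ell\ell^{\ell-1}h^d(2R)^{d(\ell-1)}\le e^{O(\ell)}\,nh^d(nR^d)^{\ell-1}.$$
If a component contains a pair within distance $r$, some spanning tree contains that edge. Counting only these components therefore multiplies the bound by at most $\ell(r/R)^d$.

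When $n/n_2$ is below a small constant, (6) makes $nR^d$ small, and the sum over $\ell\ge2$ is geometric. Using (6) again,
$$D_{\rm KL}(P_\omega\|P_{\omega'})\lesssim n^2h^dp^2b^2\delta^2\,(r^d+bR^d)\lesssim\frac{n^2r^d}{n_1}\lesssim\Big(\frac n{n_2}\Big)^2 .$$
This proves (5) and the theorem. ∎

### B.2 Proof of Theorem 2

We derive the theorem from a local guarantee, which we prove afterward.

**Lemma 4.** *Let $\delta\le1/2$, and let $C$ be a cube of side at most $\delta/K$. Run Steps 3–6 of Algorithm 1 on three independent batches of $N_\delta$ points, with positions drawn i.i.d. from any distribution on $C$. Then the expected excess error at every $x_*\in C$ is $\lesssim\delta^2$.*

*Proof of Theorem 2.* Clipping keeps the excess error bounded by a constant, so an event of probability $O(\delta^2)$ costs $O(\delta^2)$.

Fix $x$ and let $\Lambda_\delta=\lfloor n/2\rfloor\Pr(C_\delta(x))$. Let $\delta^\circ(x)$ be the smallest dyadic $\delta\le1/2$ with $\Lambda_\delta\ge24N_\delta$, or $1$ if there is none. We claim that the expected excess error at $x$ is $\lesssim\delta^\circ(x)^2$. This is trivial if $\delta^\circ=1$.

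Otherwise, by Chebyshev's inequality, Step 1 selects some $\delta\le\delta^\circ$ except with probability $4/\Lambda_{\delta^\circ}\le(\delta^\circ)^2$. For each $\delta$, the probability that $C_\delta(x)$ holds at least $12N_\delta$ first-half points and fewer than $3N_\delta$ second-half points is at most $1/N_\delta\le\delta^2$. To see this, apply Chebyshev's inequality to the second count if $\Lambda_\delta\ge6N_\delta$, and to the first count otherwise. These probabilities sum to $O((\delta^\circ)^2)$ over $\delta\le\delta^\circ$.

Outside these events, condition on the first half and on which second-half points fall in the selected cube. Lemma 4 then proves the claim.

Now put $\bar n(\delta)=(K/\delta)^dN(\delta)$. For dyadic $\delta\le1/2$, summing the masses of the cubes with $\Lambda_\delta<24N_\delta$ gives
$$\Pr_x(\delta^\circ(x)>\delta)\lesssim\bar n(\delta)/n.$$
The function $\delta^3\bar n(\delta)$ is nonincreasing. This is because $\bar n(\delta)=n_1(\delta^2)$ for $d\le4$, while for $d\ge5$ both exponents $d+2$ and $(3d+4)/4$ exceed $3$. So if $n\ge\bar n(\delta_*)$, then
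$$\mathbb E_x\,\delta^\circ(x)^2\lesssim\delta_*^2+\sum_{\text{dyadic }\delta\ge\delta_*}\delta^2(\delta_*/\delta)^3\lesssim\delta_*^2 .$$
Take $\delta_*$ to be a small constant multiple of $\sqrt\varepsilon$. ∎

**Setup for Lemma 4.** Write $N=N_\delta$ and $\beta=pb$, so that $1/(N\beta^2)\le\delta^2$.

Let $\bar p_i\ge p$ be the mean coverage of source $i$ on $C$. Then $\mathbb E(\hat p_i/\bar p_i-1)^2\le1/(Np)\le\delta^2$. Hence the event $\mathcal A_0$ that all these ratios lie in $[1/2,3/2]$ has probability $1-O(\delta^2)$. Since $\log p_i$ varies by at most $\delta$ on $C$, on $\mathcal A_0$ we have $\hat p_i/p_i(x)\in[1/4,4]$ for all $x\in C$. Moreover,
$$\mathbb E\big[(p_i(x_*)/\hat p_i-1)^2\,\mathbf 1_{\mathcal A_0}\big]\lesssim\delta^2.\tag{7}$$

Condition on batch 1 and assume $\mathcal A_0$. Define $q_i(x)=p_i(x)/\sqrt{\hat p_i}\in[\sqrt p/2,\,2]$ and $g_i(x)=q_i(x)a_i(x)$. For $x,x'\in C$,
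$$\mathbb E[\tilde\lambda_i\tilde\lambda_j\mid x]=g_i(x)g_j(x),\qquad\mathbb E[\tilde\lambda_i^2\tilde\lambda_j^2\mid x]\le16\qquad(i\ne j),\tag{8}$$
$$g_j(x)g_k(x)\ge b\,q_j(x)q_k(x)\ge\beta/4\qquad(j\neq k,\ \ j,k\ge1),\tag{9}$$
$$|g_i(x)-g_i(x')|\le3q_i(x)K\rho(x,x').\tag{10}$$
The last bound uses $|q_i(x')/q_i(x)-1|\le e^{K\rho}-1\le2K\rho$.

Write $g=(g_0(x_*),\dots,g_m(x_*))$ and $A=\delta+\|g\|_2$. Then $\beta\lesssim A^2\lesssim1$. By (10), for $x,x'\in C$ and all $i,j$,
$$|g_i(x)|\lesssim A,\qquad|g_i(x)g_j(x')-g_ig_j|\lesssim\delta A.\tag{11}$$

**Lemma 5.** *Place $N\ge2$ i.i.d. points in $M$ cells with arbitrary probabilities. Let $N'$ count the points that share a cell with another point, and let $N_*=\min\{N,N^2/M\}$. For an absolute constant $c>0$, we have $\Pr(N'<cN_*)\lesssim1/N_*$.*

*Proof.* Let $W$ be $N$ minus the number of occupied cells, so that $W\le N'\le2W$. The mean $\mathbb EW$ is a symmetric convex function of the cell probabilities, so it is smallest when they are equal. Therefore
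$$\mathbb EW\ge\sum_{u=0}^{N-1}\big(1-(1-1/M)^u\big)\gtrsim N_* .$$
Deleting a point lowers $W$ by one if that point shares its cell, and leaves $W$ unchanged otherwise. The Efron–Stein inequality gives $\operatorname{Var}W\le\mathbb EN'\le2\mathbb EW$. Now apply Chebyshev's inequality. ∎

**Lemma 6.** *For each $i$ and each fixed $t\in[\delta,1]$, there are an event of probability $1-O(\delta^2)$ and a variable $Z\ge0$ with $\mathbb EZ^2\lesssim\delta^2(A+t)^2$ such that, on that event,*
$$|Q_i(t)-g_i^2|\le\frac\delta{4t}\,g_i^2+Z .$$

*Proof.* The number of fine cubes is $M\lesssim1+(\delta t/b)^{d/2}$. We first show that
$$\frac M{N^2\beta^2}\lesssim\delta^2t^2,\qquad\text{and hence}\qquad\frac1{N_*\beta^2}\le\frac1{N\beta^2}+\frac M{N^2\beta^2}\lesssim\delta^2.\tag{12}$$
The first term in $N(\delta)$ gives $(N\beta)^{-2}\le b^2\delta^4\le b^2\delta^2t^2$. This handles the summand $1$ in the bound on $M$. It also handles the other summand when $d\le4$, since then $(\delta t/b)^{d/2}\le b^{-2}$. For $d>4$, the second term in $N(\delta)$ gives $(\delta t/b)^{d/2}(N\beta)^{-2}\le\delta^2t^{d/2}\le\delta^2t^2$.

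*Bias.* Condition on the positions $x_u$, and suppose $N'\ge cN_*$. Let $\bar U$ and $\bar V$ be the conditional means of $U$ and $V$, and put $w_u=g_j(x_u)g_k(x_u)$. For two points in the same fine cube,
$$g_j(x_u)g_k(x_{u'})+g_j(x_{u'})g_k(x_u)=w_u+w_{u'}-\big(g_j(x_u)-g_j(x_{u'})\big)\big(g_k(x_u)-g_k(x_{u'})\big).$$
By (9) and (10), the last product has absolute value at most
$$9q_j(x_u)q_k(x_u)\cdot\frac{b\delta}{36t}\le\frac\delta{4t}\,w_u.$$
So there are numbers $|e_{uu'}|\le\delta/(4t)$ such that
$$\bar U=\sum_B\sum_{u<u'\in B}\frac{w_u+w_{u'}}{n_B-1}\,g_i(x_u)g_i(x_{u'})(1+e_{uu'}),\qquad\bar V=\sum_B\sum_{u<u'\in B}\frac{w_u+w_{u'}}{n_B-1}.$$
The weights are positive, so $\bar U/\bar V$ is a weighted average. By (11) and (9),
$$|\bar U/\bar V-g_i^2|\le\frac\delta{4t}g_i^2+O(\delta A),\qquad|\bar U/\bar V|\lesssim A^2,\qquad\bar V\ge N'\beta/4.$$

*Variance.* By (8), $\operatorname{Var}V\le16N'$. In the contribution of $B$ to $U$, write each of $\tilde\lambda_i^u\tilde\lambda_j^u$ and $\tilde\lambda_i^{u'}\tilde\lambda_k^{u'}$ as its mean, which is $O(A^2)$, plus a centered variable.

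The terms linear in the centered variables have total variance $O(n_BA^4)$. The quadratic terms are uncorrelated across distinct unordered pairs, so their total variance is $O(n_B^2/(n_B-1)^2)=O(1)$. Different fine cubes are conditionally independent, so
$$\operatorname{Var}U\lesssim N'A^4+\min\{M,N'\}.$$

Let $\mathcal A=\{N'\ge cN_*,\ V\ge\bar V/2\}$. Lemma 5, Chebyshev's inequality and (12) give $\Pr(\mathcal A^c)\lesssim1/(N_*\beta^2)\lesssim\delta^2$. On $\mathcal A$,
$$\Big|\frac UV-\frac{\bar U}{\bar V}\Big|\lesssim\frac{|U-\bar U|+A^2|V-\bar V|}{N'\beta}.$$
Also, $N'\ge cN_*$ implies $\min\{M,N'\}/N'^2\lesssim M/N^2$, as one checks separately for $N\ge M$ and $N<M$. Therefore
$$\mathbb E\Big[\Big(\frac UV-\frac{\bar U}{\bar V}\Big)^2\mathbf 1_{\mathcal A}\Big]\lesssim\frac{A^4}{N_*\beta^2}+\frac M{N^2\beta^2}\lesssim\delta^2(A+t)^2 .$$
Take $Z=O(\delta A)+|U/V-\bar U/\bar V|\mathbf 1_{\mathcal A}$. Clipping does not increase the error, since $g_i^2\in[0,4]$. ∎

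*Proof of Lemma 4.* We apply Lemma 6 to batch 2 with $t=\delta$, and then, given batch 2, to batch 3 with $t=\hat t$. The exceptional events have total probability $O(\delta^2)$. Expectations below are restricted to their complement.

*The pilot estimate.* On batch 2,
$$\Big|\sum_iQ_i(\delta)-\|g\|^2\Big|\le\frac{\|g\|^2}4+Z',\qquad \mathbb EZ'^2\lesssim\delta^2A^2.$$
This gives $\mathbb E\hat t^2\lesssim A^2$. If $Z'\le\|g\|^2/4$, then $\hat t\gtrsim\|g\|$. The opposite case has probability $\lesssim\delta^2A^2/\|g\|^4$, and there we still have $\hat t\ge\delta$. Hence $\mathbb E[\|g\|^4/\hat t^2]\lesssim A^2$.

*The moment matrix.* By Lemma 6,
$$\mathbb E(\hat G_{ii}-g_i^2)^2\lesssim\delta^2\,\mathbb E\big[\|g\|^4/\hat t^2+A^2+\hat t^2\big]\lesssim\delta^2A^2.$$
By (8) and (11), each off-diagonal entry has mean squared error $\lesssim\delta^2A^2+1/N\lesssim\delta^2A^2$. The matrix $\hat g\hat g^\top$ is at least as close to $\hat G$ as $gg^\top$ is. So $D=\|\hat g\hat g^\top-gg^\top\|_F$ satisfies $\mathbb ED^2\lesssim\delta^2A^2$.

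*Magnitudes.* We have
$$2D^2=\|\hat g-g\|^2\|\hat g+g\|^2+(\|\hat g\|^2-\|g\|^2)^2,$$
and the larger of $\|\hat g\pm g\|$ is at least $\|g\|$. It follows that
$$\min_\pm\|\hat g\pm g\|^2\le\min\{2D^2/\|g\|^2,\ \sqrt2D\}.$$
Use the first bound if $\|g\|\ge\delta$, and the second otherwise. In both cases, $\mathbb E\sum_i(|\hat g_i|-|g_i|)^2\lesssim\delta^2$.

*Signs.* For $i\ge1$ we have $g_i>0$. For $g_0=\mu(x_*)$, a wrong sign adds $O(g_0^2)$ to the squared error, which is acceptable if $|g_0|<2\delta$. Otherwise $\mu$ has constant sign on $C$ and magnitude at least $|g_0|/2$. By (9) and $g_2(x)\le2$, we also have $g_1(x)\ge\beta/8$ on $C$. Chebyshev's inequality shows that $\hat G_{01}$ has the wrong sign with probability $\lesssim1/(N\beta^2g_0^2)\le\delta^2/g_0^2$. Thus, before clipping,
$$\mathbb E\sum_{i=0}^m\big(\sqrt{\hat p_i}\,\hat a_i-g_i\big)^2\lesssim\delta^2 .$$

*Excess error.* We have $g_i-\sqrt{\hat p_i}\,a_i(x_*)=\sqrt{\hat p_i}\,a_i(x_*)\,(p_i(x_*)/\hat p_i-1)$. Averaging over batch 1 and using (7),
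$$\mathbb E\sum_{i=0}^mp_i(x_*)\big(\hat a_i-a_i(x_*)\big)^2\lesssim\delta^2.$$
Clipping preserves this bound. The KL divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. By (1), the Cauchy–Schwarz inequality and $\mathbb E[\lambda_i^2\mid x_*]=p_i(x_*)$, the excess error at $x_*$ is at most a constant times the last display. The exceptional events add $O(\delta^2)$. ∎

### B.3 Proof of Theorem 3

Take a grid of $J=h^{-d}$ cubes of side $h=1/\lfloor K/(L\sqrt b)\rfloor$, where $L$ is a large constant and $b_0$ is small. Call a part of $\mathcal C$ *heavy* if its volume is at least $8/J$, and *light* otherwise. There are at most $J/8$ heavy parts.

**A fluctuation with mean zero on every heavy part.** In each grid cube, choose an $O(1/h)$-Lipschitz bump $\varphi_l$ with values in $[0,1]$ that vanishes outside the cube's interior and equals $1$ on at least $7/8$ of the cube. Consider the polytope of vectors $\sigma\in[-1,1]^J$ such that $\xi=\sum_l\sigma_l\varphi_l$ integrates to zero on every heavy part.

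This polytope contains $0$, so it has a vertex. As in the Beck–Fiala argument [13], a vertex has at least $7J/8$ coordinates equal to $\pm1$, because there are at most $J/8$ equality constraints. Fix such a vertex. Then $|\xi|\le1$, the function $\xi$ is $O(1/h)$-Lipschitz, and $|\xi|=1$ on a set of volume at least $49/64>3/4$.

**Instances.** Use the setting of Appendix A, with $\gamma=2\sqrt b$. For $|t|\le1/4$ and $\eta\in\{0,1/4\}$, let $P_{t,\eta}$ have accuracies
$$a_1=e^t/2,\qquad a_2=a_3=\gamma e^{-t}(1+\eta\xi).$$
For large $L$ and small $b_0$, these instances lie in $\mathcal P(K,b,p)$ and have accuracies at most $3/4$.

Let $\hat w$ be the estimator from Lemma 2. Let $\mathcal L_C(t,\eta)$ be the expected value of $\int_C(\hat w-\operatorname{artanh}a_1)^2$ under $P_{t,\eta}$. It suffices to show that $\sum_C\mathcal L_C(t,\eta)\gtrsim1$ for some $(t,\eta)$.

**Case 1: the light parts have total volume at least $1/2$.** Compare $P_{0,0}$ with $P_{1/4,0}$. The products $a_1a_2$ and $a_1a_3$ agree, and $a_2a_3$ differs by $O(b)$. By Lemma 1, the KL divergence between the two laws of the vote list of a light part is
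$$\lesssim nh^dp^2b^2\lesssim nK^{-d}p^2b^{2+d/2}.$$
This is at most $1/2$ when $c$ is small. Hence $\mathcal L_C(0,0)+\mathcal L_C(\frac14,0)\gtrsim\operatorname{vol}(C)$ for each light part. Summing over the light parts finishes this case.

**Case 2: the heavy parts have total volume at least $1/2$.** For a heavy part $C$, let $\chi_C\in[0,1]$ be the average of $\xi^2$ on $C$, and put
$$\Delta_C=\tfrac12\log(1+\chi_C/16)\in[\chi_C/34,\ 1/32].$$
Under $P_{t,1/4}$, the averages of $a_1a_2$ and $a_1a_3$ over $C$ equal $\gamma/2$. The average of $a_2a_3$ equals $\gamma^2e^{-2t}(1+\chi_C/16)$. These are exactly the values under $P_{t-\Delta_C,0}$.

By (4), the vote list of $C$ has the same law under these two instances, for every $n$. So for $t\in[0,1/4]$,
$$\mathcal L_C(t,\tfrac14)+\mathcal L_C(t-\Delta_C,0)\gtrsim\operatorname{vol}(C)\,\chi_C^2 .$$
Integrate over $t$, shift the variable in the second term, and sum over the heavy parts. By the Cauchy–Schwarz inequality,
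$$\int_0^{1/4}\sum_C\mathcal L_C(t,\tfrac14)\,dt+\int_{-1/4}^{1/4}\sum_C\mathcal L_C(t,0)\,dt\ \gtrsim\sum_{C\text{ heavy}}\operatorname{vol}(C)\chi_C^2\ \ge\Big(\sum_{C\text{ heavy}}\int_C\xi^2\Big)^2 .$$
The set $\{|\xi|=1\}$ meets the heavy parts in volume at least $1/4$, so the right side is at least $1/16$. Some instance therefore has $\sum_C\mathcal L_C\gtrsim1$. ∎
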